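# Optimal black-box variance reduction for exact simulation of reaction networks with smooth positive rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the error of exact stochastic simulation can be reduced by changing only its random inputs. A simulator of the random time-change representation is run $M$ times on correlated Poisson streams, generated without knowledge of the network, and the paths are averaged. We work on a fixed time horizon with density-dependent networks of volume $V$ that satisfy a polynomial moment bound. Near the deterministic trajectory, their rates are positive and twice differentiable in the state, and along it they have bounded variation in time. Independent paths have worst-case mean-square error of order $V/M$. For fixed even $M$, we prove that the least achievable worst-case error has order

$$V^{2/(3^{M/2}+1)}$$

if a Hadamard matrix of order $M/2$ exists, and has larger order otherwise. Two, four and eight paths therefore give $V^{1/2}$, $V^{1/5}$ and $V^{1/41}$. An explicit algorithm attains these orders by reversing the signs of frequency bands of the driving noise. With $(2+o(1))\log_3\log V$ paths its error is $O(\log^2V)$, and no model-independent streams reach polylogarithmic worst-case error with asymptotically fewer paths.

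**Keywords:** Stochastic simulation; Variance reduction; Antithetic sampling; Random time change; Hadamard matrices; Reaction networks

## 1. Introduction

This work asks how accurately the mean of a lattice continuous-time Markov chain (lattice CTMC) can be estimated from a few exact sample paths when only the random inputs of the simulator may be changed. The question comes from Maginnis, West and Dullerud [1]. They drove two runs of a tau-leaping code with uniform variates $U$ and $1-U$, and observed that the mean-square error (MSE) of the average was nearly constant in the system volume $V$. For independent, identically distributed (iid) paths it grows linearly. Their method treats the dynamics as a black box, but it carries the bias of tau-leaping, and their guarantee is for affine rates. They left exact simulation and nonlinear guarantees to future work.

We treat both, for networks whose rates are smooth and positive near the deterministic trajectory (Definition 1) and for simulators that read one random stream per reaction channel. Put

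$$\theta_M=\frac{2}{3^{\lfloor M/2\rfloor}+1}.\tag{1}$$

For fixed $M\ge2$, every model-independent coupling of $M$ sets of streams has worst-case MSE at least of order $V^{\theta_M}$ (Theorem 7). For even $M$, this order is attained if and only if a Hadamard matrix of order $M/2$ exists (Theorems 4 and 8). This includes every power of two.

| Paths $M$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Worst-case MSE, iid inputs | $V$ | $V$ | $V$ | $V$ |
| Worst-case MSE, optimal inputs | $V^{1/2}$ | $V^{1/5}$ | $V^{1/41}$ | $V^{1/3281}$ |

The difficulty in continuous time is loss of synchronization. Paths with opposite fluctuations consume their streams at different speeds, and their reading positions separate by order $V^{1/2}$. The noise between those positions is not cancelled. We therefore give each path a twin with the *same* slowly varying noise and the opposite rapidly varying noise. Twins stay synchronized, so their rapid noise cancels. The slow noise is cancelled between different pairs, with orthogonal sign patterns for different frequency bands. The lower bound shows that every good coupling must have both features.

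The closest earlier work constructs antithetic pairs of Poisson processes for exact simulation [2,3], with large error reductions in numerical examples. Beentjes [4] optimized the underlying Poisson bridge. We know of no earlier determination of how the best achievable error of such inputs depends on volume. Quasi-Monte Carlo inputs have been studied for tau-leaping [5]. Multilevel methods [6,7], control variates [8], array-randomized quasi-Monte Carlo [9] and multi-path stacked couplings [10] use the rates or the states of the network, so they lie outside the setting considered here.

Several of our tools are classical. We pass between Poisson and Brownian noise by the construction of Komlós, Major and Tusnády [11,12], which Kurtz [13] applied to density-dependent chains. The synchronization error is an analog of the Bahadur–Kiefer remainder [14], and the fact that time integration reduces such a remainder goes back to Vervaat [15]. Orthogonal sign patterns appear in balanced half-sampling [16], and common and antithetic streams were combined in simulation experiments by Schruben and Margolin [17].

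Section 2 defines the networks and the admissible inputs. Section 3 gives the algorithm. Section 4 proves its error bound and the matching lower bounds. Section 5 discusses mass-action systems, ensembles that grow with the volume, and Gillespie's direct method.

## 2. Motivation and definitions

We measure time in units of the horizon, so that $t\in[0,1]$. Given possibly dependent copies $X^{(1)},\dots,X^{(M)}$ of a process $X$, we estimate $\mathbb E X(t)$ by

$$\Psi^M(t)=\frac1M\sum_{r=1}^M X^{(r)}(t).$$

This estimator is unbiased for every coupling of the copies. The problem is to choose a coupling that makes its variance small for many systems at once.

### 2.1. Lattice continuous-time Markov chains

A network of volume $V$ has a deterministic initial state $X(0)\in\mathbb Z^D$, jump vectors $\nu^1,\dots,\nu^I\in\mathbb Z^D$ and propensities $Va^i(t,X/V)$. Its random time-change representation is

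$$X(t)=X(0)+\sum_{i=1}^I\nu^iY^i(u^i(t)),\qquad u^i(t)=V\int_0^ta^i(s,X(s)/V)\,ds,\tag{2}$$

where the $Y^i$ are independent unit-rate Poisson processes. We call $u^i$ the clock of channel $i$. The deterministic trajectory and its clocks are defined by

$$x(t)=X(0)/V+\sum_i\nu^iz^i(t),\qquad z^i(t)=\int_0^ta^i(s,x(s))\,ds.$$

**Definition 1.** Fix $\Lambda\ge4$. For $V\ge2$, the class $\mathcal C_V$ consists of the non-explosive networks with $D,I,|\nu^i|\le\Lambda$ for which $x$ exists on $[0,1]$ and the following hold.

- **(A1)** On the tube $|y-x(t)|\le1/\Lambda$, each $a^i(t,y)$ lies in $[1/\Lambda,\Lambda]$ and has first and second $y$-derivatives of norm at most $\Lambda$.
- **(A2)** The functions $t\mapsto a^i(t,x(t))$ and $t\mapsto\nabla_y a^i(t,x(t))$ have total variation at most $\Lambda$.
- **(A3)** $\mathbb E|X(t)|^4\le(\Lambda V)^\Lambda$ for $t\le1$.

The rates may be nonlinear and may depend on $V$. Throughout, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and on any subscripts shown. The same applies to constants implied by $O(\cdot)$.

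### 2.2. Black-box generators

**Definition 2.** A *generator of size $M$* is a joint law for processes $Y^{i,(r)}$, $i\le\Lambda$, $r\le M$, such that for each fixed $r$ the $Y^{i,(r)}$ are independent unit-rate Poisson processes. The law may depend on $M$, $V$ and $\Lambda$, but not on the network.

Path $X^{(r)}$ is the solution of (2) with inputs $Y^{i,(r)}$. The dependence between different values of $r$ is unrestricted.

## 3. Constructing antithetic sample paths for lattice CTMCs

We first recall how to turn a Brownian motion $B$ on $[0,R]$, with $R$ an integer, into a Poisson process $Y=\mathcal P(B)$. Let $\Phi$ be the standard normal distribution function.

1. Give $[0,R]$ a number $n$ of points, equal to the $\Phi(B(R)/\sqrt R)$-quantile of $\mathrm{Pois}(R)$.
2. If a dyadic subinterval $[u,u+\ell]$ holds $m$ points, give its left half the $\Phi(\zeta)$-quantile of $\mathrm{Bin}(m,1/2)$, where $\zeta=(2B(u+\ell/2)-B(u)-B(u+\ell))/\sqrt\ell$.
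3. Stop splitting when $\ell\le1/2$, and place the points independently and uniformly in their intervals. Beyond $R$, continue with an independent Poisson process.

**Lemma 1** (Komlós, Major and Tusnády). *The process $Y=\mathcal P(B)$ is unit-rate Poisson. For every $p>0$ and $R\ge2$,*

$$\mathbb P\Big(\sup_{u\le R}|Y(u)-u-B(u)|>C_p\log R\Big)\le C_pR^{-p}.$$

**Proof.** The variables $B(R)/\sqrt R$ and $\zeta$ are independent standard normals, which gives the law of $Y$. We use two published estimates. The quantile inequality of [11] states that $|n-R-B(R)|\le C(1+(n-R)^2/R)$ when $|n-R|\le cR$. Next, let $B^0(s)=(B(Rs)-sB(R))/\sqrt R$, a Brownian bridge independent of $n$. Given $n\ge2$, the dyadic construction satisfies [11,12]

$$\mathbb P\Big(\sup_{s\le1}|Y(Rs)-ns-\sqrt nB^0(s)|>C\log n+y\Big)\le Ce^{-cy}.$$

Now write

$$Y(Rs)-Rs-B(Rs)=[Y(Rs)-ns-\sqrt nB^0(s)]+s[n-R-B(R)]+(\sqrt n-\sqrt R)B^0(s).$$

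Poisson and Gaussian tail bounds show that each term is at most $C_p\log R$ in absolute value with the stated probability. □

A Brownian motion on $[0,R]$ has the expansion

$$B(u)=\sqrt{2R}\sum_{m\ge1}Z_m\frac{\sin(\omega_mu/R)}{\omega_m},\qquad\omega_m=(m-\tfrac12)\pi,\tag{3}$$

with iid standard normal $Z_m$. We always use (3) to extend $B$ to the real line. The extension is odd about $0$, even about $R$, and has period $4R$.

Let $M=2H$, and suppose there is a Hadamard matrix of order $H$, that is, an $H\times H$ matrix with entries $\pm1$ and orthogonal columns. Change the signs of its rows so that its last column consists of ones. Form an $M\times H$ matrix $\chi$ by writing each row twice and negating the last entry of the second copy. We call these two rows *twins*. Then

$$\sum_r\chi_{rj}=0,\qquad\frac1M\sum_r\chi_{rj}\chi_{rl}=\mathbf 1\{j=l\}.\tag{4}$$

Set $R=\lceil2\Lambda V\rceil$ and $\kappa=R^{\theta_M}$. Define frequency cutoffs by

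$$N_1=1,\qquad N_{j+1}=\kappa N_j^3\quad(j<H),\qquad N_{H+1}=\infty.$$

Since $N_H=\kappa^{(3^{H-1}-1)/2}$, definition (1) gives

$$\kappa^2N_H^3=R.\tag{5}$$

> **Algorithm 1.** Constructing $M=2H$ exact paths of (2).
>
> **for** each channel $i$ **do**
>
> - Sample a Brownian motion $B^i$, independently of the other channels.
> - For $j\le H$, let $B^i_j$ be the part of its series (3) with $N_j\le m<N_{j+1}$.
> - For $r\le M$, set $B^{i,(r)}\leftarrow\sum_j\chi_{rj}B^i_j$ and $Y^{i,(r)}\leftarrow\mathcal P(B^{i,(r)})$.
>
> **for** $r=1,\dots,M$ **do**
>
> - Obtain $X^{(r)}$ by running the simulator on the inputs $Y^{i,(r)}$.

For $M=2$ the Brownian inputs are $\pm B$. For $M=4$ they are $\pm B_1\pm B_2$, where $B_1$ contains roughly the first $R^{1/5}$ modes.

### 3.1. Implementation architecture

The modified next reaction method [18] solves (2) by reading the successive gaps of each $Y^i$. It needs no change once each channel has its own random stream, as in the common reaction path method [19]. The generator needs only $M$ and the clock range $R$.

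The map $\mathcal P$ reads $B$ on a dyadic grid of $O(R)$ points. On this grid the sines in (3) coincide, up to sign, with $O(R)$ discrete sines. Each $B^{i,(r)}$ is therefore a discrete sine transform of independent Gaussians, and each stream costs $O(V\log V)$ arithmetic operations and $O(V)$ quantile evaluations. Processors that share a seed can compute different paths without communicating.

### 3.2. Lattice CTMC error quantification

As in [1], we use the error at a single time and the pathwise error,

$$\mathrm{MSE}(\Psi^M(t))=\mathbb E|\Psi^M(t)-\mathbb EX(t)|^2,\qquad\mathrm{MSE}(\Psi^M)=\int_0^1\mathrm{MSE}(\Psi^M(t))\,dt.$$

The best guarantee that a black-box method can give is

$$\mathcal R_M(V)=\inf_{\text{generators of size }M}\ \sup_{\text{networks in }\mathcal C_V}\mathrm{MSE}(\Psi^M).$$

## 4. Analytical results for black-box variance reduction

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a function $f$, we write $\|f\|_K$ for its $L^2$ norm on an interval $K$ and $\|f\|_\infty$ for its supremum norm.

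**Lemma 2.** *Algorithm 1 defines a generator. In particular, each of its paths has the exact law of (2), for every non-explosive network.*

**Proof.** Deterministic sign changes preserve the law of the coefficients in (3). For fixed $r$, the $B^{i,(r)}$ are thus independent Brownian motions, and Lemma 1 applies. □

### 4.1. The error of Algorithm 1

Both the upper and the lower bounds rest on one expansion: up to a logarithmic error, the clocks are linear in the noise.

Let $J(t)$ be the $I\times I$ matrix with entries $J_{ii'}(t)=\nabla_y a^i(t,x(t))\cdot\nu^{i'}$. Let $G(t,s)$ solve $\partial_tG=J(t)G$, with $G(s,s)$ the identity. For a continuous input $f=(f^1,\dots,f^I)$, define

$$\Delta[f](t)=\int_0^tG(t,s)J(s)\big(f^i(Vz^i(s))\big)_{i\le I}\,ds\in\mathbb R^I.$$

Let $\varphi^i_t(s)$ be the $i$th column of $G(t,s)J(s)$ divided by $\dot z^i(s)$. By (A1) and (A2), its supremum and its total variation in $s$ are at most $C$. Hence $\varphi^i_t(s)=\mu^i_t([s,t])$ for almost every $s$, where $\mu^i_t$ is a deterministic vector measure of total variation at most $C$. For every absolutely continuous $F$ with $F(0)=0$, Fubini's theorem gives

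$$\int_0^t\varphi^i_t(s)F'(s)\,ds=\int F\,d\mu^i_t.\tag{6}$$

In particular,

$$\Delta[f](t)=\frac1V\sum_i\int\Big(\int_0^{Vz^i(s)}f^i(v)\,dv\Big)\mu^i_t(ds).\tag{7}$$

Thus $\Delta$ sees only an antiderivative of the noise, which is small at high frequencies.

**Lemma 3.** *Consider a network in $\mathcal C_V$, and suppose each pair $(Y^i,B^i)$ has the joint law in Lemma 1, with $R=\lceil2\Lambda V\rceil$. Write $\Delta^i$ for the $i$th component of $\Delta[B](t)$. Then*

$$X(t)=Vx(t)+\sum_i\nu^i\Big(\Delta^i+B^i\big(Vz^i(t)+\Delta^i\big)\Big)+\rho(t),\qquad\sup_{t\le1}\|\rho(t)\|_2\le C\log V.\tag{8}$$

**Proof.** Let $L=\log V$ and $w^i(u)=Y^i(u)-u$. By Lemma 1 and Gaussian tail bounds, there is an event of probability at least $1-CV^{-\Lambda}$ on which, for every $i$,

$$\sup_{u\le R}|w^i(u)-B^i(u)|\le CL,\qquad|B^i(u)-B^i(v)|\le C\sqrt{L(1+|u-v|)}\quad(u,v\in\mathbb R).\tag{9}$$

Assumption (A3) gives $\mathbb E|\rho(t)|^4\le CV^\Lambda$. By Cauchy–Schwarz, the complement of this event contributes at most $C$ to $\mathbb E|\rho(t)|^2$. The same moment bound handles bounded $V$. We may therefore assume (9) and take $V$ large.

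Put $\delta=u-Vz$, so that

$$X-Vx=\sum_i\nu^i\big(\delta^i+w^i(u^i)\big).\tag{10}$$

Until $X/V$ leaves the tube, we have $u^i\le R$ and $|\dot\delta|\le C|X-Vx|$. Gronwall's inequality gives $|\delta|+|X-Vx|\le C\sqrt{VL}$ up to and including the exit time. For large $V$, the path therefore never leaves the tube. Taylor expansion of the rates, together with (9), now gives

$$\dot\delta=J\big(\delta+(B^i(u^i))_{i}\big)+O(L),\qquad\dot u^i/V=\dot z^i+O(\sqrt{L/V}).$$

By variation of constants,

$$\delta(t)=\sum_i\int_0^t\varphi^i_t(s)B^i(u^i(s))\,\dot z^i(s)\,ds+O(L).$$

Since $\|B^i\|_\infty\le C\sqrt{VL}$, replacing $\dot z^i$ by $\dot u^i/V$ changes this by $O(L)$. Identity (6) then yields

$$\delta(t)=\frac1V\sum_i\int\Big(\int_0^{u^i(s)}B^i(v)\,dv\Big)\mu^i_t(ds)+O(L).$$

Replacing the limit $u^i(s)$ by $Vz^i(s)$ changes the inner integral by at most $|\delta^i(s)|\,\|B^i\|_\infty\le CVL$. By (7), $\delta(t)=\Delta[B](t)+O(L)$. Finally, (9) gives $w^i(u^i(t))=B^i(Vz^i(t)+\Delta^i)+O(L)$. Substitution in (10) completes the proof. □

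**Theorem 4.** *Let $M=2H$, where $H$ is the order of a Hadamard matrix. For every $V\ge2$ and every network in $\mathcal C_V$, Algorithm 1 satisfies*

$$\sup_{t\le1}\mathrm{MSE}(\Psi^M(t))\le C\big(M^2V^{\theta_M}+\log^2V\big).$$

**Proof.** It suffices to bound $\|\Psi^M(t)-Vx(t)\|_2$. Fix $t$ and a channel $i$, drop the superscript $i$, and put $u=Vz^i(t)$. Let $\Delta_j$ be the $i$th component of $\Delta[(B^1_j,\dots,B^I_j)](t)$. By linearity, the clock shift of path $r$ is $\Delta^{(r)}=\sum_j\chi_{rj}\Delta_j$, and these shifts sum to zero by (4). In view of Lemma 3, it remains to bound

$$\frac1M\sum_rB^{(r)}(u+\Delta^{(r)}).\tag{11}$$

From (3), the variance of $\int_0^vB_j$ is at most $8R^3\sum_{m\ge N_j}\omega_m^{-4}\le CR^3N_j^{-3}$. For $j<H$, the variance of $B_j'(u)$ is at most $2N_{j+1}/R$. Using (7) and the fact that these variables are Gaussian, we obtain

$$\|\Delta_j\|_4\le C\sqrt{R/N_j^3},\qquad\|B_j'(u)\|_4\le C\sqrt{N_{j+1}/R}\quad(j<H).\tag{12}$$

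The same calculation for the whole series gives $\|\Delta^{(r)}\|_8\le C\sqrt R$.

*The slow bands.* Let $P_r=\sum_{j<H}\chi_{rj}B_j$. Taylor's theorem and (4) give

$$\frac1M\sum_rP_r(u+\Delta^{(r)})=\sum_{j<H}B_j'(u)\Delta_j+O\Big(\frac1M\sum_r\|P_r''\|_\infty|\Delta^{(r)}|^2\Big).$$

All products between different bands have cancelled. By (12),

$$\|B_j'(u)\Delta_j\|_2\le C\sqrt{N_{j+1}/N_j^3}=C\sqrt\kappa.$$

The function $P_r''$ is a Gaussian trigonometric polynomial of degree $O(N_H)$ with pointwise variance at most $C(N_H/R)^3$. By Bernstein's inequality, its supremum is at most twice its largest absolute value on a grid of $O(N_H)$ points. The supremum therefore has $L^4$ norm at most $C\sqrt{\log V}(N_H/R)^{3/2}$. By (5), the Taylor remainder has $L^2$ norm at most $C\sqrt{\log V}\sqrt{N_H^3/R}\le C\sqrt{\log V}$.

*The fast band.* A pair of twins contributes

$$B_H(v+\Delta_H)-B_H(v-\Delta_H),\qquad v=u+\sum_{j<H}\chi_{rj}\Delta_j,$$

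to the sum in (11). Let $\Omega(d)=\sup_{|y|\le d}|B_H(v+y)-B_H(v)|$. The process $B_H$ is half the difference of the two extended Brownian motions belonging to a pair of twins. Hence $\|\Omega(d)\|_4\le C\sqrt d$ if $v$ is deterministic. The same bound holds for our $v$, which is independent of $B_H$.

By (5) and (12), $\|\Delta_H\|_4\le C\kappa$. Hölder's and Markov's inequalities give

$$\|\Omega(|\Delta_H|)\|_2\le\|\Omega(\kappa)\|_2+\sum_{m\ge1}\|\Omega(2^m\kappa)\|_4\,\mathbb P(|\Delta_H|>2^{m-1}\kappa)^{1/4}\le C\sqrt\kappa\sum_{m\ge0}2^{-m/2}.$$

Thus (11) has $L^2$ norm at most $C(H\sqrt\kappa+\sqrt{\log V})$. Since $\kappa\le CV^{\theta_M}$, the theorem follows. □

### 4.2. Constraints on an arbitrary generator

Fix any generator of size $M\ge2$, and let $\mathcal R$ be its worst-case pathwise MSE over $\mathcal C_V$. We use only its first channel. Enlarge the probability space by drawing, for each $r$, a Brownian motion $B^{(r)}$ from its conditional law given $Y^{1,(r)}$ under the coupling of Lemma 1. Put

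$$\varepsilon=V^{-1/2},\qquad b_r(t)=\varepsilon B^{(r)}(Vt).$$

Each $b_r$ is a standard Brownian motion on $[0,1]$. Nothing is assumed about their joint law.

Call a step function $k$ on $\mathbb R$ *admissible up to $t_0$* if it vanishes outside $[0,t_0]\subseteq[0,1]$ and has total variation at most $1/2$. Such a function satisfies $|k|\le1/4$. Define

$$A_r(k)=\int k(t)b_r(t)\,dt,\qquad F_k(t)=\sum_{r=1}^Mb_r\big(t+\varepsilon A_r(k)\big).$$

**Lemma 5.** *There is a number $\mathcal E$, with $1\le\mathcal E\le CM^2(\mathcal R+\log^2V)$, such that every $k$ admissible up to $t_0$ satisfies*

$$\mathbb E\|F_k\|_{[t_0,1]}^2\le\mathcal E/V.\tag{13}$$

**Proof.** Consider the network with $D=I=\nu^1=1$, $X(0)=0$ and

$$a(t,y)=1+\beta(t)\sin(y-t),\qquad\beta(t)=\frac{k(t)}{1+\int_t^1k}.$$

We have $|\beta|\le1/3$, and $\beta$ has total variation at most $1$. The process is dominated by a Poisson process of rate $4V/3$. The network therefore lies in $\mathcal C_V$, with $x(t)=z(t)=t$ and $J=\beta$.

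For $t\ge t_0$ we have $G(t,s)=\exp\int_s^1\beta=1+\int_s^1k$, so $G(t,s)J(s)=k(s)$. Hence $\Delta[B^{(r)}](t)=\sqrt VA_r(k)$, and Lemma 3 gives

$$M(\Psi^M(t)-Vt)=\sqrt V\Big(\sum_rA_r(k)+F_k(t)\Big)+\sum_r\rho_r(t),\qquad t\ge t_0.$$

Lemma 3 also gives $\mathbb E(X(t)-Vt)^2\le CV$ for all $t\le1$. Since $|\sin y-y|\le y^2$, the function $m(t)=\mathbb EX(t)-Vt$ satisfies $\dot m=\beta m+O(1)$, and so $|m|\le C$. It follows that

$$\mathbb E\Big\|\sum_rA_r(k)+F_k\Big\|_{[t_0,1]}^2\le CM^2(\mathcal R+\log^2V)/V.$$

The case $k=0$, $t_0=0$ bounds $\mathbb E\|F_0\|_{[0,1]}^2$. Since $|\sum_rA_r(k)|=|\int kF_0|\le\|F_0\|_{[0,1]}$, we obtain (13). □

We also need a bound on translations that holds for all shifts simultaneously. Let $\|\cdot\|_{\rm per}$ be the $L^2$ norm over one period of $b_r$. The length of this period is bounded above and below in terms of $\Lambda$. By (3), Parseval's identity and summation by parts,

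$$\|b_r(\cdot+\eta)-b_r\|_{\rm per}^2\le C\sum_mZ_m^2\min(\eta^2,m^{-2})\le C|\eta|\sup_{m}\frac{Z_1^2+\dots+Z_m^2}{m},$$

where the $Z_m$ are the coefficients of $B^{(r)}$. The supremum has finite mean, by Doob's inequality for reverse martingales. There are thus random variables $\Theta_r$ such that

$$\|b_r(\cdot+\eta)-b_r\|_{\rm per}\le\Theta_r\sqrt{|\eta|}\quad\text{for all }\eta,\qquad\mathbb E\Theta_r^2\le C.\tag{14}$$

The next proposition extracts orthogonality and twins from (13). Here $\mathbf 1\in\mathbb R^M$ is the vector of ones.

**Proposition 6.** *There is a constant $C_0$ with the following property. Let $q\le M$, $n$ and $\kappa\ge C_0M\mathcal E$ be positive integers. Define $N_1=n$ and $N_{j+1}=\kappa N_j^3$, and suppose that*

$$\kappa^2N_q^3\le V.\tag{15}$$

*Then there are random vectors $\xi_{j,a}\in\mathbb R^M$, $j\le q$, $a\le n$, such that:*

*(i) For fixed $j$ and $r$, the coordinates $\xi_{j,a}(r)$, $a\le n$, are iid $N(0,2/3)$.*

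*(ii) Each $\langle\mathbf 1,\xi_{j,a}\rangle$, and each $\langle\xi_{j,a},\xi_{l,a'}\rangle$ with $j\ne l$, has second moment at most $C_nM^5\mathcal E/\kappa$.*

*(iii) With probability at least $0.9$, there is a partition of $\{1,\dots,M\}$ without singletons such that every $\xi_{j,a}$ lies within distance $C_nM^6\mathcal E/\kappa$ of the space $S$ of vectors that are constant on its blocks.*

**Proof.** Divide $[0,1/2]$ into $q$ equal consecutive windows. Divide window $j$ into $N_j$ cells of length $2h_j$, where $h_j=1/(4qN_j)$. In each window choose $n$ cells uniformly without replacement, independently of the other windows and of the generator.

Let $\psi_{j,a}$ be the symmetric tent function of height $h_j^{-1/2}$ on the $a$th chosen cell of window $j$. It satisfies $\int\psi_{j,a}^2=2/3$ and $\int(\psi_{j,a}')^2=2h_j^{-2}$. With $\gamma=1/(8nq)$, define

$$\xi_{j,a}(r)=\int\psi_{j,a}\,db_r=-\int\psi_{j,a}'b_r\,dt,\qquad k_{j,a}=-\gamma h_j^{3/2}\psi_{j,a}'.$$

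Then $k_{j,a}$ is a step function of total variation $4\gamma$, and

$$A_r(k_{j,a})=\gamma h_j^{3/2}\xi_{j,a}(r).\tag{16}$$

Distinct cells carry independent Brownian increments, which proves (i). Because the cells are chosen independently of the generator, (13) may be applied conditionally on them.

*Proof of (ii).* We have $\langle\mathbf 1,\xi_{j,a}\rangle=-\int\psi_{j,a}'F_0$. Apply Cauchy–Schwarz on the cell and average over its $N_j$ possible positions. By (13) and (15),

$$\mathbb E\langle\mathbf 1,\xi_{j,a}\rangle^2\le\frac{2}{h_j^2}\cdot\frac{\mathcal E}{VN_j}\le CM^2\mathcal E/\kappa.$$

Now let $j<l$, and write $k=k_{j,a}$ and $\psi=\psi_{l,a'}$. The function $\eta\mapsto\int\psi(t)b_r(t+\eta)\,dt$ has derivative $\xi_{l,a'}(r)$ at zero. Its second derivative is bounded by $4h_l^{-3/2}\|b_r\|_\infty$. Evaluate it at $\eta=\varepsilon A_r(k)$, use (16), and sum over $r$:

$$\Big|\langle\xi_{j,a},\xi_{l,a'}\rangle-\frac{\int\psi\,(F_k-F_0)}{\varepsilon\gamma h_j^{3/2}}\Big|\le2\varepsilon\gamma\Big(\frac{h_j}{h_l}\Big)^{3/2}\sum_r\xi_{j,a}(r)^2\|b_r\|_\infty.$$

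The right side has second moment at most $CM^2N_q^3/V\le CM^2/\kappa^2$. Window $l$ lies to the right of the support of $k$, so (13) applies there. Averaging over the position of the cell of $\psi$ gives

$$\mathbb E\Big(\int\psi\,(F_k-F_0)\Big)^2\le\frac{C\mathcal E}{VN_l}.$$

After division by $\varepsilon^2\gamma^2h_j^3$, this is at most $C_nM^5\mathcal EN_j^3/N_l\le C_nM^5\mathcal E/\kappa$, which proves (ii).

*Proof of (iii).* For $s\in[0,1]^{qn}$, the function $k_s=\sum s_{j,a}k_{j,a}$ is admissible up to $1/2$. Put

$$K=[5/8,3/4],\qquad d=160^2\mathcal E/V,\qquad g_r(v)=b_r(v+d)-b_r(v).$$

Since $V\ge\kappa\ge C_0M\mathcal E$, we can make $Md$ and $M\varepsilon^2$ as small as we wish by choosing $C_0$ large. In particular $d\le1/8$. With probability at least $0.9$, the following four bounds then hold:

$$\int\|F_{k_s}\|_{[1/2,1]}\,ds\le\frac{\sqrt d}{16},\qquad\sum_r\Theta_r\le CM,\qquad\max_r\varepsilon\|b_r\|_\infty\le\frac18,\qquad\min_r\|g_r\|_K\ge\frac{\sqrt d}4.$$

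The first three follow from Markov's inequality, using (13), (14) and $\mathbb E\|b_r\|_\infty^2\le C$. The fourth follows from Chebyshev's inequality, since $\|g_r\|_K^2$ has mean $d/8$ and variance at most $Cd^3$. Assume these bounds, and define

$$\eta_{rr'}=\varepsilon\max_{j,a}|A_r(k_{j,a})-A_{r'}(k_{j,a})|,\qquad\eta_r=\min_{r'\ne r}\eta_{rr'}.$$

We show that $\eta_r\le CM^2d$ for each $r$. We may suppose $\eta_r>0$. For $v\in K$, put $v_s=v-\varepsilon A_r(k_s)$. Both $v_s$ and $v_s+d$ lie in $[1/2,1]$, and

$$F_{k_s}(v_s+d)-F_{k_s}(v_s)=g_r(v)+\sum_{r'\ne r}g_{r'}\big(v+\varepsilon A_{r'}(k_s)-\varepsilon A_r(k_s)\big).\tag{17}$$

Average (17) over $s$. The averaged left side has $L^2(K)$ norm at most $\sqrt d/8$. In the term with index $r'$, integrate first over the coordinate of $s$ that attains the maximum in $\eta_{rr'}$. For every $\eta\ne0$,

$$\int_0^1g_{r'}(v+\sigma\eta)\,d\sigma=\frac1\eta\int_0^d\big(b_{r'}(v+y+\eta)-b_{r'}(v+y)\big)\,dy.$$

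By (14), this function of $v$ has norm at most $d\,\Theta_{r'}/\sqrt{|\eta|}$ over a period. The other coordinates of $s$ only translate it. The triangle inequality in (17) therefore gives

$$\frac{\sqrt d}4\le\frac{\sqrt d}8+\frac{CMd}{\sqrt{\eta_r}},$$

so $\eta_r\le CM^2d$, as claimed.

Join each $r$ to an index $r'$ attaining $\eta_r$. By (15) and (16), along each such edge and for all $j,a$,

$$|\xi_{j,a}(r)-\xi_{j,a}(r')|\le\frac{CM^2d}{\varepsilon\gamma h_j^{3/2}}\le C_nM^{9/2}\mathcal E\sqrt{N_q^3/V}\le C_nM^{9/2}\mathcal E/\kappa.$$

The connected components form a partition without singletons, and each has diameter less than $M$. The distance from $\xi_{j,a}$ to $S$ is thus at most $M^{3/2}$ times the last bound. □

### 4.3. Optimality

**Theorem 7.** *For all $M\ge2$ and $V\ge2$,*

$$\mathcal R_M(V)\ge cM^{-13}V^{\theta_M}-\log^2V.$$

**Proof.** Fix a generator, and let $H=\lfloor M/2\rfloor$. In Proposition 6 take $n=1$, $q=H$ and $\kappa=\lceil C_*M^{11}\mathcal E\rceil$, where $C_*\ge C_0$ is a large constant. Suppose that (15) holds, and write $\xi_j=\xi_{j,1}$.

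By (i), applied to the first coordinate, all $|\xi_j|$ exceed $1/(10M)$ with probability at least $0.9$. By (ii) and Markov's inequality, the squares of the inner products listed there sum to at most $CM^7\mathcal E/\kappa$ with probability at least $0.9$. Choose an outcome on which these two events and the event in (iii) all occur.

Put $e_0=\mathbf 1/\sqrt M$ and $e_j=\xi_j/|\xi_j|$. If $C_*$ is large enough, then

$$\sum_{j\ne l}\langle e_j,e_l\rangle^2\le\frac{CM^{11}\mathcal E}\kappa\le\frac14,\qquad\sum_j\operatorname{dist}(e_j,S)^2\le CM^{15}\Big(\frac{\mathcal E}\kappa\Big)^2\le\frac14.$$

The first inequality shows that the Gram matrix of $e_0,\dots,e_H$ has least eigenvalue at least $1/2$. On the other hand, $\dim S\le H$, because the partition has no singletons. Some unit vector $\alpha\in\mathbb R^{H+1}$ therefore makes $\sum_j\alpha_je_j$ orthogonal to $S$. The second inequality then gives $|\sum_j\alpha_je_j|^2\le1/4$, a contradiction.

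Hence (15) fails. Since $\kappa^2N_H^3=\kappa^{1/\theta_M}$, we conclude that

$$V^{\theta_M}<\kappa\le CM^{13}(\mathcal R+\log^2V).$$

Taking the infimum over generators proves the theorem. □

For fixed $M$, Theorems 4 and 7 match whenever Algorithm 1 is available. The Hadamard matrix in that algorithm is also necessary.

**Theorem 8.** *Fix an even number $M=2H$. If a Hadamard matrix of order $H$ exists, then for all sufficiently large $V$,*

$$c_MV^{\theta_M}\le\mathcal R_M(V)\le C_MV^{\theta_M}.$$

*If none exists, then $\mathcal R_M(V)\ge c_MV^{\theta_{M-2}}$ for all sufficiently large $V$.*

**Proof.** Only the second assertion remains. Hadamard matrices of orders $1$ and $2$ exist, so let $H\ge3$. Suppose that along a sequence $V\to\infty$ there are generators with $\mathcal R=o(V^{\theta_{M-2}})$. We construct a Hadamard matrix of order $H$.

Fix $\delta\in(0,1)$, and take $q=H-1$. By (i) and the law of large numbers, there is an $n$, depending only on $M$ and $\delta$, for which

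$$\Big|\frac3{2n}\sum_{a\le n}\xi_{j,a}(r)^2-1\Big|\le\delta\quad\text{for all }j,r\tag{18}$$

with probability at least $0.9$. Take $\kappa=\lfloor c_{n,M}V^{\theta_{M-2}}\rfloor$, with the constant small enough for (15). Then $\mathcal E/\kappa\to0$, so Proposition 6 applies for all large $V$ in the sequence.

For each such $V$, choose an outcome that satisfies (18), the event in (iii), and the bound on the inner products that follows from (ii) with probability $0.9$. By (18), the chosen vectors are bounded. Pass to a subsequence along which the partition is constant and the vectors converge. In the limit, (18) still holds, and the spaces

$$\mathbb R\mathbf 1,\qquad E_j=\operatorname{span}\{\xi_{j,a}:a\le n\}\quad(j\le H-1)$$

are $H$ nonzero, mutually orthogonal subspaces of $S$. Since $\dim S\le H$, the partition consists of $H$ pairs and each $E_j$ is a line.

Write $\xi_{j,a}=\alpha_{j,a}f_j$, scaling $f_j$ so that $\frac3{2n}\sum_a\alpha_{j,a}^2=1$. Then (18) says that $|f_j(r)^2-1|\le\delta$. Keep one coordinate from each pair. The vectors $\mathbf 1,f_1,\dots,f_{H-1}$ become the orthogonal columns of an $H\times H$ matrix whose squared entries are within $\delta$ of $1$. As $\delta\to0$, any limit point of these matrices is a Hadamard matrix. □

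For example, no Hadamard matrix has order $3$, so six paths cannot improve on the exponent $1/5$ of four paths.

## 5. Consequences for lattice CTMC samplers

### 5.1. Mass-action systems

Consider a mass-action network with fixed positive rate constants, with $X(0)/V$ converging to a strictly positive vector. Suppose that no reaction of order two or more increases the total number of molecules. The total is then dominated by a linear birth process with immigration and bounded jumps, which gives non-explosion and (A3).

The limiting deterministic trajectory is bounded on $[0,1]$. It stays positive, since each coordinate satisfies $\dot x_d\ge-\text{const}\cdot x_d$. The rates are polynomials whose coefficients converge as $V\to\infty$, so (A1) and (A2) hold as well. The network therefore belongs to $\mathcal C_V$ for a fixed $\Lambda$ and all large $V$, and Theorem 4 applies. This covers the gene expression model of [1], as well as nonlinear binding, dimerization and infection reactions.

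### 5.2. Varying the number of paths

**Corollary 9.** *Over the class $\mathcal C_V$, Algorithm 1 achieves MSE $O(\log^2V)$ with $(2+o(1))\log_3\log V$ paths. For every fixed $p>2$, the least $M$ with $\mathcal R_M(V)\le\log^pV$ is $(2+o(1))\log_3\log V$.*

**Proof.** Kronecker products give Hadamard matrices of all orders $2^a12^b$. Since $\log12/\log2$ is irrational, the ratio of consecutive such orders tends to $1$. We may thus choose a Hadamard order $H=(1+o(1))\log_3\log V$ with $3^H\ge\log V$. Then $V^{\theta_{2H}}\le e^2$, and Theorem 4 gives the first assertion.

Conversely, fix $\delta>0$ and suppose $2\le M\le(2-\delta)\log_3\log V$. Then $V^{\theta_M}\ge\exp((\log V)^{\delta/2})$, so by Theorem 7 the worst-case error exceeds every fixed power of $\log V$. For $M=1$, a Poisson process of rate $V$ already has pathwise MSE $V/2$. □

Suppose the mean concentration is wanted with root-mean-square error $V^{-\alpha}$, where $\alpha\ge1$. Independent sampling needs order $V^{2\alpha-1}$ exact paths in the worst case. Independent repetitions of Algorithm 1 need $O(V^{2\alpha-2}\log^2V\log\log V)$. In the cost model of [7], a path costs order $V$ random variables. The total is then within a factor $\log\log V$ of the cost $V^{2\alpha-1}\log^2V$ found there for unbiased multilevel tau-leaping, which requires a specially coupled simulator.

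### 5.3. Gillespie's direct method

The use of one stream per channel matters. The direct method [20] uses one uniform variate for each waiting time and another to select the reaction. With that interface, no fixed number of paths can bring the exponent below $1/3$. The proof adapts Schmidt's cap argument [21].

**Proposition 10.** *Let $M$ runs of the direct method be driven by any model-independent coupling of $M$ iid uniform sequences. Some time-homogeneous network in $\mathcal C_V$ has $\mathrm{MSE}(\Psi^M)\ge cV^{1/3}M^{-2}-C$.*

**Proof.** We may take $V$ large. Let $X(0)=0$, $\nu^1=(1,0)$, $\nu^2=(0,1)$, $a^1(y)=p(y_1+y_2)$ and $a^2=1-a^1$. The event times do not depend on $p$. After $n$ events, path $r$ selects channel 1 if its next selection variate $U_n^{(r)}$ is at most $p(n/V)$.

Divide $[0,1/4]$ into $m=\lfloor cV^{1/3}\rfloor$ equal intervals. On the $j$th, place a smooth bump $\phi_j\ge0$ with $\sum_n\phi_j(n/V)=1/(2M)$ and $C^2$ norm $O(m^3/V)$. For small $c$, each $p_Q=\frac12+\sum_{j\in Q}\phi_j$, $Q\subseteq\{1,\dots,m\}$, defines a network in $\mathcal C_V$.

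Let $W_j$ count the pairs $(r,n)$ with $\frac12<U_n^{(r)}\le\frac12+\phi_j(n/V)$. This is an integer with mean $1/2$, so its variance is at least $1/4$. At any time $t\ge1/2$, each path has had more than $V/4$ events, except with probability $e^{-cV}$. The first coordinates of the estimators for $Q$ and its complement thus differ by

$$\frac1M\Big(\sum_{j\in Q}W_j-\sum_{j\notin Q}W_j\Big),$$

up to an error of bounded $L^2$ norm. The variance of this expression, averaged over all $Q$, is at least $m/(4M^2)$. For some $Q$, one of the two networks therefore has the stated error. □

## 6. Conclusions

For networks with smooth positive rates in the sense of Definition 1, we found the optimal volume exponent of black-box, equally weighted exact simulation with one stream per channel. It equals $2/(3^{M/2}+1)$ whenever $M/2$ is the order of a Hadamard matrix, and for no other even $M$. Algorithm 1 attains it, and about $2\log_3\log V$ paths remove all polynomial dependence on volume. The lower bound also shows why antithetic pairs alone fall short: to cancel rapid noise, each path needs a partner that shares its slow fluctuations.

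Several questions remain. The lower bounds of Section 4 are worst-case statements that use time-dependent rates, so narrower classes may admit smaller exponents. The exact exponent for the remaining values of $M$ is not determined here, and neither is the necessity of the $\log^2V$ term. Rates that vanish along the deterministic trajectory are excluded. Finally, the results are analytical and concern large volumes. We report no numerical experiments and do not claim that Algorithm 1 improves on iid sampling at every volume.
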